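# Floundering and the Finite Cover Property: Decidability of Non-Recursive Abductive Logic Programs with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The CIFF proof procedure abandons a branch when a universally quantified variable is restricted only by constraints. We determine when such variables make it undecidable whether a query has a finite explanation. Programs are non-recursive and may use negation, function symbols and integrity constraints, with no allowedness conditions.

We prove two dichotomies. The first ranges over all constraint domains. Abduction with acyclic dependencies between abducibles is decidable if and only if the domain has a decidable theory and lacks Keisler's finite cover property, with computable bounds. In that case a finite complete set of answers is computable. The second concerns linear integer, linear real, mixed linear and polynomial real arithmetic, which all have the finite cover property. Over these domains, a pattern of quantifier nesting is decidable if and only if it avoids two explicit configurations, called cycles and clashes. For the decidable patterns we compute a formula defining exactly the explainable instances of the query.

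## 1 Introduction

Abductive logic programming explains an observation by a finite set of hypotheses that respects given integrity constraints. Its proof procedures have difficulty with universally quantified variables that no hypothesis binds. IFF (Fung and Kowalski 1997) excludes such variables through *allowedness conditions*. CIFF (Mancarella et al. 2009) adds a constraint solver and relaxes these conditions, but its Dynamic Allowedness rule labels a node *undefined* on meeting an implication such as

$$L<T\wedge T\le 1\rightarrow on(T)$$

with $T$ universally quantified. The completeness results for CIFF cover only derivations in which this *floundering* does not occur. Its authors suggest that the rule could be relaxed, and leave this open.

Such implications express maintenance goals, among other things. They impose infinitely many obligations, to be met by finitely many hypotheses. If the constraint theory is decidable, one can try all explanations in order of size. The difficulty is to know when to stop, either because no explanation exists or because all minimal ones have been found.

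We study this question for non-recursive programs. With recursion, even definite programs without abducibles are undecidable. To each problem we attach a *pattern*, which records which kinds of quantifier occur inside which. A pattern may contain a *cycle* of dependencies between abducibles. It may also contain a *clash*: roughly, a condition on pairs of hypotheses, both of which can be generated by floundering implications. The results are as follows.

1. **All domains** (Theorem 4.1). Every acyclic problem has a finite complete set of answers if and only if the constraint domain lacks the *finite cover property*, which Keisler (1967) introduced to study ultrapowers. Acyclic problems are decidable if and only if this condition holds effectively and the domain has a decidable theory. In particular, acyclic problems without constraints, or over a finite domain, need no allowedness conditions.

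2. **Arithmetic** (Theorem 4.2). Every infinite ordered domain has the finite cover property. Nevertheless, over the arithmetic domains listed in Section 2, a pattern is decidable if and only if it has no cycle and no clash. For these patterns the outcome *undefined* can be replaced by an exact constraint.

3. **Infinite explanations** (Theorem 4.3). The undecidability caused by cycles and clashes persists if infinite sets of hypotheses are admitted.

Section 2 fixes the semantics and Section 3 gives the procedure. Section 4 states the results, Section 5 discusses related work, and Section 6 concludes. All proofs are in Appendix A.

## 2 Abductive Logic Programming with Constraints

A *constraint domain* $\Re$ is a structure in a computable signature, with a non-empty set $D$ of elements, called *numbers*. The *arithmetic domains* are

$$(\mathbb Z,<,+),\qquad(\mathbb R,<,+),\qquad(\mathbb R,\mathbb Z,<,+),\qquad(\mathbb R,<,+,\cdot),$$

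each with $0$ and $1$, together with their elementary substructures, such as $(\mathbb Q,<,+)$.

As in the soundness proof of CIFF, we assume infinitely many free function symbols, here of each arity including $0$. Let $U$ be the set of finite trees built from these symbols, with numbers also allowed as leaves. The structure $\mathcal U$ on $U$ has the free function symbols, equality, a predicate $num$ for $D$, and the relations of $\Re$, which are false outside $D$. Functions of $\Re$ occur only in constraint atoms and are treated as their graphs. A *constraint formula* is a first-order formula of $\mathcal U$.

A *problem* consists of the following finite data:

- a set $A$ of abducible predicates;
- a **non-recursive** normal program $P$, with no abducible in a head;
- a set $IC$ of integrity constraints $L_1\wedge\dots\wedge L_n\rightarrow B_1\vee\dots\vee B_m$, with literals $L_i$ and atoms $B_j$;
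- a query $Q(\vec x)$, which is a conjunction of literals.

Bodies and the query may contain constraint atoms. Since tuples can be written as terms, we take abducibles to be unary. Every constraint formula can be defined by non-recursive clauses (Lloyd and Topor 1984).

A set $\Delta$ of ground abducible atoms determines a unique model of the completion of $P$ over $\mathcal U$. It is two-valued because $P$ is non-recursive. We write $\Delta_a=\{t:a(t)\in\Delta\}$.

**Definition 2.1 (Explanation).** An *explanation* of a tuple $\vec c$ from $U$ is a finite $\Delta$ whose model satisfies $Q(\vec c)$ and $IC$. A problem is *explainable* if some tuple has an explanation. A class of problems is *decidable* if explainability is decidable for its members.

**Definition 2.2 (Answers).** An *answer* $\langle\Delta,\Gamma\rangle$ consists of a finite set of possibly non-ground abducible atoms and a satisfiable constraint formula, such that $\Delta\sigma$ explains $\vec x\sigma$ for every ground substitution $\sigma$ satisfying $\Gamma$. A set of answers is *complete* if every explanation of every $\vec c$ contains such a $\Delta\sigma$, with $\vec x\sigma=\vec c$, for one of its members.

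**Example 2.1.** Let $charge$ be abducible over $(\mathbb R,<,+)$, with no integrity constraints and with

$$\begin{array}{ll}
P:& on(T)\leftarrow charge(S)\wedge S<T\wedge T\le 2S\\
& gap(L)\leftarrow L<T\wedge T\le 1\wedge\neg on(T)\\
Q:& L\ge 0\wedge\neg gap(L).
\end{array}$$

CIFF reaches the implication displayed in the introduction and flounders. For $0<L<1$, the smallest explanation has $\lceil\log_2(1/L)\rceil$ atoms, so no finite set of answers is complete. For $L=0$, each obligation $on(T)$ can be met separately, but there is no explanation.

## 3 The Elimination Procedure

**Goals.** A *goal* is built from constraint formulas using $\wedge$, $\vee$, $\exists y$, $\forall y$ and the guarded quantifiers $\exists y{\in}a$ and $\forall y{\in}a$. The guarded quantifiers range over $\Delta_a$, and we call their kinds $\exists_a$ and $\forall_a$. A goal is *positive* if it contains no $\forall_a$ for any $a$. An explanation of a goal, at given values of its free variables, is a finite $\Delta$ that makes it true.

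A problem is translated into an equivalent goal as follows. Exhaustively unfolding the positive defined atoms of a conjunction of literals gives a disjunction of formulas

$$\exists\vec y\,(c\wedge a_1(t_1)\wedge\dots\wedge a_k(t_k)\wedge\neg B_1\wedge\dots\wedge\neg B_m),$$

where $c$ consists of equations and constraints. Put $c'=c\wedge\bigwedge_i z_i=t_i$. This formula and its negation become, respectively,

$$\exists z_1{\in}a_1\cdots\exists z_k{\in}a_k\,\exists\vec y\,\Big(c'\wedge\bigwedge_jB_j^-\Big),\qquad
\forall z_1{\in}a_1\cdots\forall z_k{\in}a_k\,\forall\vec y\,\Big(\neg c'\vee\bigvee_jB_j^+\Big).$$

Here $B^+$ and $B^-$ are the translations of $B$ and $\neg B$, obtained recursively.

Unification shows whether the equations of $c'$ determine $\vec y$ from the other variables. If they do, we replace $\forall\vec y\,(\neg c'\vee H)$ by $(\neg\exists\vec y\,c')\vee\exists\vec y\,(c'\wedge H)$. Thus an unguarded $\forall$ remains above an abducible only when some variable is not bound by matching.

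An integrity constraint is translated as the negation of the existential closure of $L_1\wedge\dots\wedge L_n\wedge\neg B_1\wedge\dots\wedge\neg B_m$. The *goal of the problem* is the conjunction of the translations of $Q$ and $IC$.

**Definition 3.1 (Pattern).** A *pattern* $N$ is a finite set of abducibles together with a set of pairs $(\mathsf Q,\mathsf Q')$ of quantifier kinds over them. Here $\mathsf Q$ is $\forall$ or some $\forall_a$, and $\mathsf Q'$ is some $\exists_b$ or $\forall_b$. A problem *obeys* $N$ if it uses only these abducibles and $(\mathsf Q,\mathsf Q')\in N$ whenever, in its goal, such a $\mathsf Q'$ lies in the scope of such a $\mathsf Q$.

**Definition 3.2 (Cycle and clash).** The *graph* of $N$ has the abducibles and a symbol $*$ as vertices. Its edges are given by this table.

| Pair in $N$ | Edge |
|---|---|
| $(\forall_a,\exists_b)$ | $a\to b$ |
| $(\forall,\exists_b)$ | $*\to b$ |
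| $(\forall,\forall_a)$ | $a\to *$ |

The pattern is *acyclic* if its graph is. An abducible is *exposed* if it is reachable from $*$. A *clash* is a pair $(\forall_a,\forall_b)\in N$ with $a$ and $b$ both exposed, possibly equal. A problem is acyclic, or clash-free, if the least pattern that it obeys is.

In Example 2.1 the only edge is $*\to charge$. Adding a denial with one $charge$ atom in its body keeps the problem clash-free. Adding a denial with two creates a clash.

**Definition 3.3 (Finite cover property).** Let $\varphi(\vec x,\vec y)$ be a formula of a structure $M$. An integer $k$ is a *cover bound* for $\varphi$ if, whenever finitely many sets $\{\vec x:\varphi(\vec x,\vec b_i)\}$ cover $M^{|\vec x|}$, at most $k$ of them already do. The structure has the *finite cover property* (fcp) if some formula has no cover bound. It has *computable cover bounds* if an algorithm returns a cover bound for every formula.

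A finite domain has the computable bounds $|D|^{|\vec x|}$. Programs without constraints correspond to a one-element domain. Every infinite linear order has the fcp. Indeed, any $d_1<\dots<d_m$ partition it into the sets $[d_i,d_{i+1})$ and $\{x:x<d_1\vee x\ge d_m\}$, and these are instances of one formula.

### 3.1 Proof Rules

A *node* is a pair $\langle\Delta,G\rangle$ of a finite set of abducible atoms and a goal. Its free variables other than $\vec x$ are read existentially. The initial node has $\Delta=\emptyset$ and the goal of the problem.

We write $G[b:=y_1,\dots,y_m]$ for the result of expanding each $\exists_b$ into a disjunction, and each $\forall_b$ into a conjunction, over $y_1,\dots,y_m$.

> **E1 – Bounding**
>
> **Given:** a node $\langle\Delta,G\rangle$ and an abducible $b$.
>
> **Conditions:** Proposition 4.2 supplies a bound $n$ for $G$ and $b$.
>
> **Action:** replace the node by the nodes $\langle\Delta\cup\{b(y_1),\dots,b(y_m)\},\,G[b:=y_1,\dots,y_m]\rangle$ for $0\le m\le n$, with fresh $y_i$.

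> **E2 – Splitting**
>
> **Given:** a node $\langle\Delta,G\rangle$.
>
> **Conditions:** $G$ is built by $\wedge$, $\vee$ and guarded or unguarded existential quantifiers from positive goals and goals $\forall z{\in}a\,H$ with $H$ positive.
>
> **Action:** rewrite each of these outer $\exists y{\in}c\,G'$ as $\exists y\,((\exists z{\in}c\ z=y)\wedge G')$. Turn the outer existential variables into fresh free variables. Form one node for each disjunct of the disjunctive normal form, merging conjuncts with the same guard $\forall z{\in}a$.

> **E3 – Absorption**
>
> **Given:** a node with goal $G_0\wedge\bigwedge_{b\in B}\forall z{\in}b\,H_b(z)$, and $a\in B$.
>
> **Conditions:** $G_0$ and all $H_b$ are positive, and $a$ does not occur in $H_a$.
>
> **Action:** delete the conjunct for $a$, and replace every subgoal $\exists z{\in}a\,G'$ by $\exists z{\in}a\,(H_a(z)\wedge G')$.

> **E4 – Covering**
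>
> **Given:** a node with goal $G$.
>
> **Conditions:** $G$ is positive and $\Re$ is arithmetic.
>
> **Action:** replace $G$ by the constraint formula $\mathrm{Fin}(G)$ of Proposition 4.3.

Rule E4 takes the place of Dynamic Allowedness. To obtain $\mathrm{Fin}(G)$, one lets the unguarded variables range over an extension with infinite and infinitesimal numbers, while hypotheses range over the ordinary elements. In Example 2.1, no real $S$ satisfies $S<T\le2S$ when $T$ is a positive infinitesimal. The rule therefore returns a formula equivalent to $L>0$.

### 3.2 Derivation and Answer Extraction

Fix an acyclic problem and a topological order of its graph.

If $\Re$ lacks the fcp, the *bounded derivation* applies E1 on every branch to all abducibles, in this order. Its *extracted answers* are the final nodes whose constraint formula is satisfiable.

If $\Re$ is arithmetic and the problem is clash-free, the *arithmetic derivation* applies E1 only to the unexposed abducibles, in this order. It then applies E2, then E3 exhaustively, and then E4. Its *extracted constraint* $\Theta(\vec x)$ is the disjunction of the final goals, with all variables other than $\vec x$ existentially quantified.

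## 4 Correctness and Limits of the Procedure

**Theorem 4.1 (Dichotomy for constraint domains).** *Let $\Re$ be any constraint domain.*

1. *Every acyclic problem over $\Re$ has a finite complete set of answers if and only if $\Re$ lacks the fcp.*
2. *The class of acyclic problems over $\Re$ is decidable if and only if $\Re$ has a decidable first-order theory and computable cover bounds. In that case the bounded derivation is effective, and its extracted answers form a finite complete set.*

**Theorem 4.2 (Dichotomy for arithmetic).** *Let $\Re$ be an arithmetic domain and $N$ a pattern. The class of problems obeying $N$ is decidable if and only if $N$ is acyclic and clash-free.*

*For every acyclic, clash-free problem, the arithmetic derivation is effective, and $\Theta(\vec c)$ holds exactly when $\vec c$ has an explanation. If $\Theta$ is satisfiable, an answer with the least possible number of atoms can be computed.*

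The positive halves rest on four propositions. The first two bound the size of explanations.

**Proposition 4.1 (Cover bounds for trees).** *If $\Re$ lacks the fcp, every constraint formula $\varphi(x,\vec y)$ has a cover bound in $\mathcal U$. Such a bound is computable from $\varphi$ if $\Re$ has computable cover bounds.*

**Proposition 4.2 (Bounding).** *Let $G$ be a goal and $b$ an abducible. Suppose that one of the following holds:*

1. *no $\exists_b$ lies in the scope of a universal quantifier, guarded or not;*
2. *$\Re$ lacks the fcp, and every $\exists_b$ violating (1) lies in a positive subgoal that is itself outside the scope of all universal quantifiers.*

*Then there is an $n$ such that, at all values of the free variables, every explanation of $G$ contains an explanation with at most $n$ atoms of $b$. The bound is computable in case (1), and in case (2) if $\Re$ has computable cover bounds.*

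Example 2.1 shows that such a bound can fail over arithmetic, even for positive goals. The next proposition does without one.

**Proposition 4.3 (Covering).** *Let $\Re$ be arithmetic. From a positive goal $G(\vec x)$ one can compute a constraint formula $\mathrm{Fin}(G)$ that holds exactly at the tuples where $G$ has an explanation.*

A node *supports* $\vec c$ if its goal has an explanation at some values of its free variables that extend $\vec x=\vec c$.

**Proposition 4.4 (Derivations).** *Each rule preserves the set of tuples supported by some node. Under the assumptions of Section 3.2, every prescribed rule is applicable, and each derivation ends with finitely many nodes whose goals are constraint formulas.*

The negative halves follow from the next theorem.

**Theorem 4.3 (Undecidability).** *Suppose that $N$ has a cycle, or that $N$ has a clash and $\Re$ has the fcp. Among the problems obeying $N$, the explainable ones are recursively inseparable from those in which no set $\Delta$, finite or infinite, satisfies $IC$ and an instance of $Q$.*

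Table 1 collects the consequences for patterns.

**Table 1.** Decidability of the problems obeying a pattern.

| Pattern | No constraints, or a finite domain | Arithmetic domain |
|---|---|---|
| acyclic, clash-free | decidable | decidable |
| acyclic, with a clash | decidable | undecidable |
| cyclic | undecidable | undecidable |

Proposition 4.3 needs more than a decidable theory. Take an infinite set partitioned by unary predicates $P_e$, where $P_e$ has one element for each step made by the $e$-th Turing machine. Its theory is decidable, since sentences reduce to statements $|P_e|\ge n$. Yet the single constraint $P_e(X)\to a(X)$ is explainable exactly when that machine halts.

## 5 Related Work and Comparison

### 5.1 Comparison with abductive proof procedures

Teusink (1996) gives a procedure based on constructive negation that is sound and complete for a three-valued abductive semantics. Lin and You (2008) treat non-ground negation by rewriting to quantified equations and disequations. SCIFF (Alberti et al. 2008) admits universally quantified variables in hypotheses. Termination under acyclicity conditions is known for IFF (Xanthakos 2003), for SCIFF, and for the database chase (Fagin et al. 2005). Case (1) of Proposition 4.2 is this familiar argument, and the undecidability of cycles is a routine simulation.

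To our knowledge, neither dichotomy was known. The new content concerns unguarded universal variables: the exact role of the fcp, and the decidable arithmetic classes in which explanations have no size bound.

### 5.2 Comparison with embedded finite models

An explanation is a finite database inside an infinite structure. For such databases, unguarded quantifiers can be replaced by guarded ones over structures without the fcp (Flum and Ziegler 1999) and over o-minimal structures (Benedikt and Libkin 2000). Benedikt and Hrushovski (2023) study how far this extends. These results concern queries to a given database, and they hold on both sides of the line drawn by Theorem 4.1.

Healy and Klin (2026) decide finite set covering for families definable from equality. They also prove, by tiling, that exact covering by possibly infinite subfamilies is undecidable there. Since pure equality lacks the fcp, this shows that finiteness of explanations is essential in Theorem 4.1.

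### 5.3 Model-theoretic tools

Lemma A.2 is a version of quantifier elimination for term algebras (Mal'cev 1971; Maher 1988). The model theory of these algebras was developed by Belegradek (1988), and we claim no priority for the absence of the fcp in pure term algebras.

The passage to standard elements in Proposition 4.3 is the idealization principle of nonstandard analysis (Nelson 1977). Lemma A.4 belongs to the theory of definable types and tame pairs (Marker and Steinhorn 1994; van den Dries and Lewenberg 1995; Cubides Kovacsics and Ye 2019). Its induction follows Casanovas and Ziegler (2001). Andújar Guerrero (2021) relates directed families, definable types and finite transversals in o-minimal structures. We give direct proofs because we need effective statements for trees combined with each of the domains.

## 6 Conclusions

For non-recursive acyclic abduction, finite complete sets of answers are guaranteed exactly when the constraint domain lacks the finite cover property. Over arithmetic they may not exist, but explainability remains decidable for exactly the acyclic patterns without a clash.

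The procedure uses the full first-order theory of the domain, which is more than CIFF asks of its solver. This is unavoidable for our classes, since every sentence of the theory can be posed as a problem without abducibles. We have not determined the complexity of the decidable cases. The classification is by patterns, so finer criteria may isolate decidable subclasses of an undecidable pattern.

## Appendix A. Proofs of the Results

### A.1 Trees

Let $\mathcal U^*$ be a $|U|^+$-saturated elementary extension of $\mathcal U$. Its numbers form an equally saturated elementary extension $\Re^*$ of $\Re$. Call the elements of $U$ *standard*, and add a predicate $st$ for them. The next two lemmas hold both in $(\mathcal U^*,st)$ and in $\mathcal U$, where every element is standard.

Fix a finite set $F$ of function symbols containing those of the formula under consideration. An element is *foreign* if it is not a number and is not in the range of a symbol of $F$. We use three facts.

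- Clark's equality axioms hold for $F$, and no number is in the range of a symbol of $F$.
- An element $f(\vec e)$ is standard exactly when all of $\vec e$ are.
- There are infinitely many standard foreign elements. In $\mathcal U^*$ there are also infinitely many nonstandard ones.

A *position* $p$ is a finite sequence of pairs $(f,i)$, where $f\in F$ and $i$ is an argument index of $f$. We write $x.p$ for the subterm of $x$ at $p$, which is undefined if a symbol on the way does not match. The *tests* are

$$\text{“}x.p\text{ has principal symbol }f\text{”}\ \ (f\in F),\qquad num(x.p),\qquad x.p=y.q.$$

A *flat formula* is a Boolean combination of tests, formulas $st(x.p)$, and formulas $\theta(x_1.p_1,\dots,x_m.p_m)$. Here $\theta$ is in the language of $\Re$ with $st$, and its quantifiers range over numbers. Each of these is false if a subterm is undefined, and the last is false unless all its arguments are numbers.

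Fix a finite set $\Pi$ of positions and a finite set $W$ of elements. A *condition* is a test on $x$ alone, with positions in $\Pi$. A *pin* is an equation $x.p=w$ with $p\in\Pi$ and $w\in W$. A *specification* $\Sigma$ is a satisfiable set of conditions and pins that contains $x.p=x.p$ whenever it contains a pin at $p$.

Unifying the conditions of $\Sigma$ gives its *shape*. This is a term $t$ over $F$, with ordinary and numeric variables, whose instances are exactly the solutions of those conditions. There are finitely many shapes. They are computable from $F$ and $\Pi$, independently of $W$. Let $h$ bound their depths, and let $\ell$ bound the lengths of the positions in $\Pi$.

A pin $x.p=w$ fixes each variable of $t.p$ to a value $w.q$ with $|q|\le h$. Call the variables fixed by the pins of $\Sigma$ *pinned*, and the others *loose*. The solutions of $\Sigma$ are exactly the instances of $t$ in which the pinned variables have these values.

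For a solution $e$, form $e^\circ$ by giving the loose ordinary variables distinct foreign values that differ from all $w.q$ with $w\in W$ and $|q|\le2h+\ell$. Choose each of these *fresh* values to be standard exactly when the value it replaces is standard. Then $e^\circ$ also solves $\Sigma$.

**Lemma A.1.** *Every condition or pin true of $e^\circ$ is true of $e$. If $p\in\Pi$ and $e^\circ.p$ is defined, then $st(e^\circ.p)\Leftrightarrow st(e.p)$. If $e^\circ.p$ is a number, it equals $e.p$.*

*Proof.* Call an *expression* a term over $F$ built from loose variables and leaves $w.q$. Follow $p$ in $t$, with pinned variables replaced by their values. When necessary, open a leaf $w.q$ into its principal symbol applied to its immediate subterms.

If $e^\circ.p$ is defined, this never passes through a loose variable, because foreign elements and numbers have no subterms. Hence $e^\circ.p$ and $e.p$ are the values of one expression under the new and the old assignment. Its leaves have $|q|\le h+\ell$. This proves all the claims except those about equations.

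Suppose two expressions have equal values under the new assignment. There are three cases.

- One is a loose ordinary variable. By freshness, the other is the same variable.
- Neither contains a loose ordinary variable. Their values are then the same under both assignments.
- Otherwise, one is compound. The other is compound with the same symbol, or is a leaf that can be opened. We compare their arguments inductively.

This descent increases $|q|$ by at most $h$, so freshness applies throughout. The equation therefore holds under the old assignment too. ∎

**Lemma A.2 (Flattening).** *Every formula, possibly containing $st$, is effectively equivalent to a flat formula. Over $\mathcal U$, a formula without $st$ has a flat equivalent without $st$, and this equivalent depends only on the signature of $\Re$.*

*Proof.* After naming subterms by existential variables, atomic formulas are flat. It suffices to eliminate $\exists x$ from $\exists x\,\varphi(x,\vec y)$ with $\varphi$ flat. Let $\Pi$ contain the positions used with $x$. Given $\vec y$, let $W$ consist of the defined values of the $y.q$ occurring in $\varphi$.

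Suppose $\varphi(e,\vec y)$ holds. Let $\Sigma$ be the set of all conditions and pins true of $e$. By Lemma A.1, $e$ and $e^\circ$ agree on every constituent of $\varphi$, so $\varphi(e^\circ,\vec y)$ holds.

It follows that $\exists x\,\varphi$ is equivalent to a finite disjunction. A disjunct is given by

- a shape $t$;
- for some variables of $t$, subterms $y.q.q'$ with $y.q$ occurring in $\varphi$ and $|q'|\le h$;
- for each remaining ordinary variable, the status standard or, in $\mathcal U^*$ only, nonstandard.

The disjunct says that the chosen subterms are defined and that $\varphi(t,\vec y)$ holds for some numbers $\vec z$. Here $\vec z$ are the remaining numeric variables, and the remaining ordinary variables denote fresh elements of the chosen status. Fresh elements exist, so each disjunct implies $\exists x\,\varphi$.

Now decompose the constituents of $\varphi(t,\vec y)$ as in Lemma A.1, recording each opening of a leaf by a test. A fresh variable is foreign, has known status, and equals none of the other expressions with which it is compared. The fresh variables therefore disappear, leaving a flat formula in $\vec y$ and $\vec z$.

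Distinguish cases on the truth values of its constituents in $\vec y$ alone, and on which of its subterms $y.q$ are numbers. In each case what remains is a formula about numbers, and the quantifiers $\exists\vec z$ can be included in it. ∎

In particular, $\mathcal U$ has a decidable theory if $\Re$ does. Also, $\Re'\prec\Re$ implies $\mathcal U'\prec\mathcal U$ for the corresponding structures of trees.

**Proof of Proposition 4.1.** Assume that $\varphi(x,\vec y)$ is flat. Let $\Pi$ contain the positions used with $x$, let $c$ be the number of conditions, and let $s$ be the number of subterms $y.q$ in $\varphi$. Suppose the instances $\varphi(x,\vec b_1),\dots,\varphi(x,\vec b_m)$ cover $U$. Let $W$ consist of the defined values of these subterms at all the $\vec b_i$.

Consider a specification $\Sigma$ with shape $t$, and fix its fresh elements. As $e$ ranges over the solutions of $\Sigma$, the element $e^\circ$ ranges over the instances of $t$ in which only the loose numeric variables $\vec z$ vary. They vary over all of $D^{|\vec z|}$.

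Flatten $\varphi(t,\vec y)$. When all variables except $\vec z$ are fixed, the result is an instance of one of finitely many formulas $\theta_j(\vec z,\vec v_j)$ of $\Re$. If $|D|\ge2$, all these are instances of the single formula $\bigvee_j(u_j=u_j'\wedge\theta_j)$, which has a cover bound. If $|D|=1$, the bound is $1$. Take the maximum over all shapes and all choices of $\vec z$. This gives a $k$, depending only on $\varphi$, such that for every $\Sigma$ some $k$ or fewer of the given instances cover all the $e^\circ$.

Let $e$ be a solution of $\Sigma$ that these instances miss. For one of them, $\varphi(e^\circ,\vec b_i)$ holds and $\varphi(e,\vec b_i)$ fails. By Lemma A.1, some condition, or some pin using one of the at most $s$ values from $\vec b_i$, is true of $e$ and false of $e^\circ$. It is not in $\Sigma$, because $e^\circ$ solves $\Sigma$. Hence every missed solution solves one of at most $c+ks|\Pi|$ strictly larger specifications.

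Repeat this, starting from $\Sigma=\emptyset$. A specification has at most one pin at each position, so it has at most $c+|\Pi|$ members. We obtain a tree of depth at most $c+|\Pi|$ and branching at most $c+ks|\Pi|$. Each vertex contributes at most $k$ instances, and together these cover $U$. The resulting bound is computable if $k$ is. ∎

### A.2 Bounds on explanations

**Proof of Proposition 4.2.** First suppose that $\Re$ lacks the fcp. We show that every positive goal $H$ has a bound $n(H)$ such that, at any values of its free variables, each explanation contains an explanation with at most $n(H)$ atoms.

Positive goals are monotone in $\Delta$. So we take $0$ for constraint formulas, add the bounds at $\wedge$ and $\vee$, keep the bound at $\exists$, and add $1$ at $\exists_a$.

For $\forall y\,H(\vec x,y)$, let $n=n(H)$. Encode an atom $a(z)$ by the term $\hat a(z)$, with $\hat a$ a new function symbol. Let $\varphi(y;\vec x,w_1,\dots,w_n)$ be the constraint formula obtained from $H$ by replacing each $\exists z{\in}a\,H'$ with $\exists z\,(\bigvee_iw_i=\hat a(z)\wedge H')$. It says that the atoms listed by $\vec w$ explain $H(\vec x,y)$. Unused places in the list are filled with a fixed number.

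If $\Delta$ explains $\forall y\,H(\vec c,y)$, then the finitely many instances $\varphi(y;\vec c,\vec w)$ listing atoms of $\Delta$ cover $U$. By Proposition 4.1, at most $k$ of them suffice, where $k$ depends only on $\varphi$. Thus $kn$ is a bound.

Now assume (1) or (2). By induction on the outer structure of $G$, we define $\beta(G)$ with the following property. Whenever $\Delta$ explains $G$ at some values, there is an $S\subseteq\Delta_b$ with $|S|\le\beta(G)$ such that $G$ stays true when $\Delta_b$ is replaced by any set between $S$ and $\Delta_b$.

- A subgoal without $\exists_b$ stays true when $\Delta_b$ shrinks, so we put $\beta=0$.
- An outermost universally quantified subgoal $H$ containing $\exists_b$ occurs only in case (2). It is then positive, and we put $\beta(H)=n(H)$.
- At $\wedge$ and $\vee$ we add the bounds.
- At an existential quantifier we keep the witness. If the quantifier is $\exists_b$, we put the witness in $S$ and add $1$.

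Take $n=\beta(G)$. ∎

### A.3 Arithmetic

Until the last paragraph of this subsection, $\Re$ is one of the four structures displayed in Section 2.

Let $\psi(\vec x,\vec y)$ and $\chi(\vec x,\vec v,\vec w)$ be formulas of $\Re$. A tuple $\vec v$ from $D$ is *decisive* if, for every $\vec y$ from $D$, there is a $\vec w$ from $D$ such that $\psi(\cdot,\vec y)$ has constant truth value on the set defined by $\chi(\cdot,\vec v,\vec w)$. This is a first-order property of $\vec v$. We call $\chi$ a *scheme* for $\psi$ if:

- **(S1)** for each $\vec v$ from $D$, the sets $\chi(\cdot,\vec v,\vec w)$ with $\vec w$ from $D$ are downward directed under inclusion;
- **(S2)** for each tuple $\vec e$ from $\Re^*$, there is a decisive $\vec v$ from $D$ such that $\chi(\vec e,\vec v,\vec w)$ holds for all $\vec w$ from $D$.

**Lemma A.3.** *A scheme can be computed for every formula $\psi$.*

*Proof.* The conjunction of schemes for several formulas, with disjoint $\vec v$ and disjoint $\vec w$, is a scheme for any Boolean combination of those formulas. So we may first eliminate quantifiers.

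*Polynomial arithmetic.* By Tarski's theorem it suffices to treat $\vec c(\vec y)\cdot\vec m(\vec x)>0$, where $\vec m$ is a vector of $n$ monomials and $\vec c$ is a vector of polynomials. Let $\vec v$ consist of $n$ vectors $v_1,\dots,v_n$ of length $n$, and let $\chi$ be

$$\exists\varepsilon_1,\dots,\varepsilon_n>0\ \Big(\vec m(\vec x)=\sum_i\varepsilon_iv_i\ \wedge\ \bigwedge_{i<n}\varepsilon_i>w\,\varepsilon_{i+1}\Big).$$

These sets shrink as $w$ grows, which gives (S1).

Fix $\vec y$ and put $\gamma_i=\vec c(\vec y)\cdot v_i$. For large $w$, the sum $\sum_i\varepsilon_i\gamma_i$ has the sign of the first nonzero $\gamma_i$, and it is zero if there is none. So every $\vec v$ is decisive.

For (S2) we use a decomposition known in nonstandard analysis as Goze's. Put $u=\vec m(\vec e)$. If $u\ne0$, let $\varepsilon_1=\max_j|u_j|$, and let $v_1\in\mathbb R^n$ be the standard part of $u/\varepsilon_1$. The remainder $u-\varepsilon_1v_1$ is infinitesimal relative to $\varepsilon_1$. It vanishes wherever $u$ does, and also at a coordinate where the maximum was attained. Repeating on the remainder therefore reaches $0$ in at most $n$ steps. Pad with zero vectors and positive $\varepsilon_i$ so that every ratio $\varepsilon_{i+1}/\varepsilon_i$ is infinitesimal. Then $\chi(\vec e,\vec v,w)$ holds for every real $w$.

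*Linear arithmetic.* Every formula is effectively equivalent to a Boolean combination of formulas $t(\vec x)<s(\vec y)$ and $t(\vec x)\equiv s(\vec y)\pmod m$. Here $t$ and $s$ are definable functions, integer-valued in the congruences. For $\mathbb Z$ and $\mathbb R$ this is classical quantifier elimination. For the mixed structure, split each variable into its integer and fractional parts. Atomic formulas, and hence all formulas, become Boolean combinations of formulas about one kind of part alone. Quantifiers can then be eliminated separately (see Weispfenning 1999).

For a congruence, $t(\vec x)\equiv v\pmod m$ is a scheme. For an inequality, let an extra parameter $v_0\in\{1,\dots,5\}$ select one of the following formulas, and let $\chi$ be false for other values of $v_0$:

1. $t(\vec x)=v$;
2. $t(\vec x)>w$;
3. $t(\vec x)<w$;
4. $v<t(\vec x)\wedge(v<w\to t(\vec x)<w)$;
5. $t(\vec x)<v\wedge(w<v\to w<t(\vec x))$.

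Each family is a chain, and the choice $w=s(\vec y)$ shows decisiveness. The value $t(\vec e)$ is standard, or infinite, or infinitely close to a standard number from above or below. This gives (S2). ∎

Call a formula *bounded* if it has the form $\overline{\mathsf Q}\vec y{\in}D\ \psi(\vec x,\vec y)$, where $\overline{\mathsf Q}$ is a string of quantifiers over standard numbers and $\psi$ is a formula of $\Re$.

**Lemma A.4.** *In $(\Re^*,st)$, every formula is effectively equivalent to a bounded one. On standard tuples it is therefore effectively equivalent to a formula of $\Re$.*

*Proof.* Atomic formulas are bounded, since $st(x)$ means $\exists y{\in}D\ x=y$. Boolean combinations of bounded formulas are bounded after moving the quantifiers to the front.

Consider $\exists z\,B(\vec x,z)$, where $B$ is $\overline{\mathsf Q}\vec y{\in}D\ \psi(\vec x,z,\vec y)$. Take a scheme $\chi(\vec x,z,\vec v,\vec w)$ for $\psi$. Let $\theta(\vec v)$ be the following formula of $\Re$:

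$$\vec v\text{ is decisive}\ \wedge\ \overline{\mathsf Q}\vec y\ \exists\vec w\ \forall\vec x\,\forall z\,(\chi\to\psi).$$

Suppose that $\vec v$ is standard and decisive, and that $\vec e$ satisfies $\chi(\vec e,\vec v,\vec w)$ for all standard $\vec w$. By elementarity, for each standard $\vec y$, the formula $\psi(\vec e,\vec y)$ holds exactly when $\Re\models\exists\vec w\,\forall\vec x\,\forall z\,(\chi\to\psi)$. Together with (S2), this gives

$$B(\vec x,z)\iff\exists\vec v{\in}D\,\big(\theta(\vec v)\wedge\forall\vec w{\in}D\ \chi(\vec x,z,\vec v,\vec w)\big).$$

For fixed $\vec x$ and standard $\vec v$, condition (S1) and saturation show that $\exists z\,\forall\vec w{\in}D\,\chi$ is equivalent to $\forall\vec w{\in}D\,\exists z\,\chi$. Hence $\exists z\,B$ is equivalent to the bounded formula

$$\exists\vec v{\in}D\ \forall\vec w{\in}D\ \big(\theta(\vec v)\wedge\exists z\,\chi\big).$$

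Finally, by elementarity, a bounded formula holds at a standard tuple exactly when $\overline{\mathsf Q}\vec y\,\psi$ holds at that tuple in $\Re$. ∎

**Proof of Proposition 4.3.** Let $G^{st}$ result from replacing each $\exists y{\in}a\,H$ in $G$ by $\exists y\,(st(y)\wedge H)$. We claim that, for every tuple $\vec c$ from $\mathcal U^*$,

$$G^{st}(\vec c)\iff G(\vec c)\text{ holds in }\mathcal U^*\text{ under some finite set }\Delta\text{ of standard atoms.}$$

The implication from right to left is monotonicity. For the converse we use induction on $G$. At $\wedge$ we take a union, and at $\exists_a$ we add the witness. Constraint formulas, $\vee$ and $\exists$ are immediate.

Let $G$ be $\forall y\,H$. For a finite standard $\Delta$, write $H_\Delta$ for the constraint formula with parameters obtained by expanding the guards of $H$. By the induction hypothesis, no element of $\mathcal U^*$ satisfies all the formulas $\neg H_\Delta(\vec c,y)$. These use at most $|U|$ parameters. By saturation, finitely many of them are already unsatisfiable together. By monotonicity, the union of the corresponding sets $\Delta$ satisfies $\forall y\,H$. This proves the claim.

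For standard $\vec c$, elementarity shows that the right-hand side holds exactly when $G(\vec c)$ has an explanation in $\mathcal U$.

Flatten $G^{st}$ by Lemma A.2. On standard tuples, $st(x.p)$ says only that $x.p$ is defined. The tests are constraint formulas. By Lemma A.4, each numeric constituent is equivalent on standard tuples to a formula of $\Re$. The result is $\mathrm{Fin}(G)$.

Finally, let $\Re'\prec\Re$, so that $\mathcal U'\prec\mathcal U$. For each $n$, having an explanation with at most $n$ atoms is expressed by a constraint formula. A tuple of $\mathcal U'$ therefore has an explanation in $\mathcal U'$ exactly when it has one in $\mathcal U$. The same formula $\mathrm{Fin}(G)$ serves for both. ∎

### A.4 Derivations

**Proof of Proposition 4.4.** *Preservation.* For E1 this follows from Proposition 4.2, and for E4 from Proposition 4.3. Rule E2 uses only logical equivalences.

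For E3, fix the free variables. Given a finite set $E$ of atoms, let $E'$ result from deleting the atoms $a(z)$ for which $H_a(z)$ fails. Since $a$ does not occur in $H_a$, the deletion does not change the truth of $H_a$. So $E$ explains the new goal exactly when $E'$ explains the old one. Moreover, if $E$ explains the old goal, then $E'=E$.

*The bounded derivation.* Rule E1 creates no new pairs of nested quantifiers, so we may use the original graph throughout. When $b$ is reached, every $a$ with $a\to b$ has been eliminated. Hence no $\exists_b$ lies under a guarded universal quantifier.

If some $\exists_b$ lies under an unguarded one, then $*\to b$. In that case every $a$ with $a\to *$ has also been eliminated, so every subgoal beginning with an unguarded $\forall$ is positive. Proposition 4.2 applies in either case. At the end no guarded quantifier remains.

*The arithmetic derivation.* The predecessors of an unexposed abducible are unexposed abducibles. So case (1) of Proposition 4.2 holds at each application of E1.

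Afterwards only exposed abducibles occur. A remaining $\forall_a$ cannot lie under an unguarded $\forall$, because the edge $a\to *$ would close a cycle. It can neither lie under nor contain another guarded universal quantifier, because there is no clash. Thus E2 applies, and it produces goals of the form given in E3.

If $b$ occurs in $H_a$, the graph has a non-empty path from $a$ to $b$. Rule E3 preserves this property, since it only concatenates paths. By acyclicity, $a$ never occurs in $H_a$. So E3 removes the universally guarded conjuncts one at a time, and E4 applies to the resulting positive goal. ∎

### A.5 Undecidability

**Proof of Theorem 4.3.** *Cycles.* Choose a simple cycle, and list its abducibles in order as $a_0,\dots,a_{r-1}$, with indices modulo $r$. For each $i$, either $a_i\to a_{i+1}$ or $a_i\to *\to a_{i+1}$.

Take a deterministic two-counter machine. Represent a configuration by a term $conf(q,I,J,T)$, where the counters $I,J$ and a timer $T$ are built from free symbols $zero$ and $s$. Finitely many facts define $step(X,Y)$ as follows. At a non-halting configuration it performs one instruction and removes one $s$ from the timer. At a halting configuration it leaves $X$ unchanged. Add the clauses

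$$next_i(X)\leftarrow a_{i+1}(Y)\wedge step(X,Y),\qquad out_i(X)\leftarrow\neg a_i(X).$$

For a direct edge, use the integrity constraint $a_i(X)\to next_i(X)$. It contributes only the pair $(\forall_{a_i},\exists_{a_{i+1}})$. For a passage through $*$, use the equivalent constraint $true\to out_i(X)\vee next_i(X)$. It contributes only $(\forall,\forall_{a_i})$ and $(\forall,\exists_{a_{i+1}})$. With the query $a_0(conf(q_0,zero,zero,T))$, the problem obeys $N$.

If the machine halts, start the timer at the length of the run and put the whole run in every $a_i$. This is an explanation. Conversely, any $\Delta$ satisfying the constraints and an instance of the query yields an infinite $step$-sequence from an initial configuration. The timer is a finite tree, so this sequence reaches a halting configuration. A recursive separator would therefore decide halting.

*Clashes.* Fix a formula $\varphi(\vec x,\vec y)$ of $\Re$ with no cover bound. A *point* is a pair $p=(\vec x_p,\vec y_p)$ of tuples of numbers satisfying $\varphi(\vec x_p,\vec y_p)$. Points $p$ and $q$ are *compatible* if

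$$p=q\quad\text{or}\quad\neg\varphi(\vec x_p,\vec y_q)\wedge\neg\varphi(\vec x_q,\vec y_p).$$

There are arbitrarily large finite covers by instances of $\varphi$ that are minimal under inclusion. Each member of such a cover contains a tuple lying in no other member. Hence there are arbitrarily large finite sets of pairwise compatible points whose sets $\varphi(\cdot,\vec y_p)$ cover $D^{|\vec x|}$.

A *tile system* is a finite set of tiles with horizontal and vertical matching relations. We use the theorem of Gurevich and Koryakov (1972): the tile systems having a doubly periodic tiling of the plane are recursively inseparable from those having no tiling of the plane.

Given a tile system, a *cell* is a term $cell(p,p',q,q',\tau)$ with four points and a tile. It *covers* $(\vec x,\vec x')$ if $\varphi(\vec x,\vec y_p)\wedge\varphi(\vec x',\vec y_q)$. Let $ok(\alpha,\beta)$ be the constraint formula saying that $\alpha$ and $\beta$ are cells and that:

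1. every point of $\alpha$ is compatible with every point of $\beta$;
2. $p_\alpha=p_\beta$ implies $p'_\alpha=p'_\beta$, and $q_\alpha=q_\beta$ implies $q'_\alpha=q'_\beta$;
3. $(p_\beta,q_\beta)=(p_\alpha,q_\alpha)$ implies $\tau_\alpha=\tau_\beta$;
4. $(p_\beta,q_\beta)=(p'_\alpha,q_\alpha)$ implies that $\tau_\alpha,\tau_\beta$ match horizontally;
5. $(p_\beta,q_\beta)=(p_\alpha,q'_\alpha)$ implies that $\tau_\alpha,\tau_\beta$ match vertically.

Let $(\forall_a,\forall_b)$ be the clash. Choose shortest paths from $*$ to $a$ and from $*$ to $b$. The query is $true$, and the integrity constraints are

- $num(\vec X)\wedge num(\vec X')\to covered_c(\vec X,\vec X')$, for the first abducible $c$ on each path;
- $c(Z)\to d(Z)$, for each later edge $c\to d$ on either path;
- $a(Z)\wedge b(Z')\to ok(Z,Z')$.

The program contains $covered_c(\vec X,\vec X')\leftarrow c(Z)\wedge covers(Z,\vec X,\vec X')$, together with definitions of the constraint formulas $covers$ and $ok$. This problem obeys $N$.

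Suppose there is a tiling $\tau$ with period $n$ in both directions. Choose pairwise compatible, distinct points $p_0,\dots,p_{m-1}$ that give a cover, with $m\ge n$. Write $i'=(i+1)\bmod n$. Put the cells

$$cell(p_i,p_{i'},p_j,p_{j'},\tau(i,j)),\qquad 0\le i,j<m,$$

into every abducible on the two paths. All constraints hold, so this is an explanation.

Conversely, let any $\Delta$, finite or infinite, satisfy the constraints. The cells in $\Delta_a$ cover all pairs $(\vec x,\vec x')$, and so do those in $\Delta_b$. Both sets are thus non-empty, and by $ok$ they contain only cells.

Let $V$ be the set of points occurring in $\Delta_a$, in any of the four places. For $p,q\in V$, some $\beta\in\Delta_b$ covers $(\vec x_p,\vec x_q)$. Condition 1 forces $(p_\beta,q_\beta)=(p,q)$. Applying this to $(p_\alpha,q_\alpha)$ for $\alpha\in\Delta_a$, conditions 2 and 3 give $\beta=\alpha$. So $\Delta_a\subseteq\Delta_b$. Conditions 1–3 are symmetric, so the reverse inclusion holds as well.

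Therefore $\Delta_a=\Delta_b$, and this set has exactly one cell $cell(p,f(p),q,g(q),\tau(p,q))$ for each $(p,q)\in V^2$, for some functions $f,g:V\to V$. Fix $p\in V$. By conditions 4 and 5, the map $(i,j)\mapsto\tau(f^i(p),g^j(p))$ tiles the quadrant. By König's lemma, the plane can be tiled.

A recursive separator for our problems would thus contradict the theorem of Gurevich and Koryakov. ∎

### A.6 The dichotomies

**Proof of Theorem 4.1.** Suppose that $\Re$ lacks the fcp, and consider the bounded derivation. A *solution* of a node $\langle\Delta,G\rangle$ is a pair $(\vec x\sigma,\Delta\sigma\cup E)$, where $\sigma$ is a ground substitution and $E$ explains $G\sigma$ using only abducibles not yet eliminated. The solutions of the initial node are the tuples together with their explanations.

In an application of E1, every solution of a successor is a solution of its parent. Conversely, take a solution of the parent. By Proposition 4.2, with $\sigma$ fixed, we can shrink $E$ until it has at most $n$ atoms of $b$. Assigning their arguments to the $y_i$ gives a solution of a successor, with the same tuple and a subset of the atoms.

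By induction, the extracted answers are answers and form a finite complete set. With computable cover bounds, the derivation is effective. With a decidable theory, Lemma A.2 lets us test the final nodes for satisfiability. This proves both "if" directions.

For the converses, take any formula $\varphi$ of $\Re$, and define points and compatibility as in A.5. Let $C_\varphi$ be the problem with query $true$ and two integrity constraints, written as in A.5, saying that

- every tuple $\vec x$ of numbers satisfies $\varphi(\vec x,\vec y_p)$ for some point $p\in\Delta_a$;
- any two members of $\Delta_a$ are compatible points.

Its pattern is $\{(\forall,\exists_a),(\forall_a,\forall_a)\}$, which is acyclic. In an explanation, $\vec x_p$ is covered by $p$ alone. So every explanation is minimal, and the sizes of the explanations are exactly the sizes of the finite minimal covers by instances of $\varphi$.

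If $C_\varphi$ has a finite complete set of answers, these sizes are bounded, so $\varphi$ has a cover bound. This completes part 1.

Finally, suppose that acyclic problems are decidable. Each sentence of $\Re$ can be posed as a problem without abducibles, so $\Re$ has a decidable theory. The pattern of $C_\varphi$ is acyclic and has a clash, so Theorem 4.3 shows that $\Re$ lacks the fcp.

For $k=1,2,\dots$, add to $C_\varphi$ a query demanding $k+1$ distinct atoms of $a$. This problem is acyclic. It is explainable exactly when some finite minimal cover has more than $k$ members. The search for the first $k$ at which it is not explainable therefore terminates, and that $k$ is a cover bound for $\varphi$. ∎

**Proof of Theorem 4.2.** An arithmetic domain is an infinite linear order, so it has the fcp. By Theorem 4.3, a cycle or a clash gives undecidability.

If $N$ has neither, every problem obeying $N$ is acyclic and clash-free. For such a problem, Propositions 4.2(1), 4.3 and 4.4 show that the arithmetic derivation is effective and that $\Theta$ defines exactly the tuples having an explanation. The arithmetic domains have decidable theories, so satisfiability of $\Theta$ is decidable by Lemma A.2.

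If $\Theta$ is satisfiable, enumerate the tuples $(m_a)_{a\in A}$ of natural numbers in order of increasing sum. For each, expand every abducible $a$ in the original goal over $m_a$ fresh variables, and test the resulting constraint formula for satisfiability. Some test succeeds. The first success gives an answer with the least possible number of atoms. ∎
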